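# Exact Dominance in Polytree PCP-Nets

Claude

*Autonomous unpublished manuscript*

### Abstract

A PCP-net describes a random CP-net, and a dominance query asks how likely it is that this CP-net prefers one outcome to another. For binary polytrees, Cornelio et al. (2021) gave a tractable lower bound on this probability, with no guarantee on its error. We show that in their setting, where the number $k$ of parents is bounded, the exact probability is computable in polynomial time. We also give a deterministic lower bound that is within a factor $1-\varepsilon$ of the truth and takes time $2^{O(k2^k)}(N/\varepsilon)^{O(1)}$ on inputs of length $N$. Hardness results delimit both algorithms. Exact computation is #W[1]-hard in the parameter $k$ and #P-hard when $k$ is unbounded. In the latter case, probability 0 cannot be told from probability 1 in polynomial time unless FPT = W[1].

### 1. Introduction

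Comparing two options is the most basic use of a preference model. When options are described by many features, a CP-net (Boutilier et al., 2004) represents preferences compactly through local conditional rules. A PCP-net attaches probabilities to these rules, to account for noise or for disagreement among agents (Bigot et al., 2013; Cornelio et al., 2013). A comparison then returns a number, the probability of dominance.

**Motivation.** The main result of Cornelio et al. (2021, Theorem 8) is a lower bound on this probability for binary polytrees. It is computable in time $O(n2^k)$, where $n$ is the number of features and $k$ is the maximum number of parents, which they treat as a constant. The bound performs well on their random instances. However, it can be 0 when the true value is 1 (Example 1). We ask what can be computed with a guarantee.

**Summary of Results.** Let $h$ be the number of features on which the two outcomes differ, and let $N$ be the input length. For binary polytrees we prove the following.

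- The exact probability can be computed with $O(k2^{2^k}(nh+h^k))$ arithmetic operations (Theorem 1). For $k\le 2$ this is $O(nh)$.
- A lower bound within a factor $1-\varepsilon$ can be computed deterministically in time $2^{O(k2^k)}(N/\varepsilon)^{O(1)}$ (Theorem 2). Here the degree of the polynomial does not depend on $k$.
- For exact computation, the degree must depend on $k$ unless FPT = #W[1] (Theorem 3).
- Without a bound on $k$, exact computation is #P-hard, and no polynomial-time approximation has a nontrivial guarantee unless FPT = W[1] (Theorem 4).

**Related Work.** The best exact algorithm we know of is that of Bigot et al. (2013). It requires $k=1$ and takes time $O(2^{2h^2}n)$, so Theorem 1 is an exponential improvement already for trees.

Bigot et al. also prove #P-hardness for acyclic nets. Their statement, repeated by Cornelio et al. (2021), allows at most four parents, paths of length three, and one outgoing arc per node. Read literally, this would conflict with Theorem 1. The conditions cannot all be intended: together they limit each connected component to 85 nodes, and the probability factors over components.

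For deterministic polytrees, Brafman and Domshlak (2003) gave a planning algorithm with running time $n^{O(k)}$, which Boutilier et al. (2004) applied to dominance. It computes how often each variable can change. Our capacities and Lemma 1 are a version of their idea, which also appears in the work of Giménez and Jonsson (2009) and Bigot et al. (2013). Giménez and Jonsson (2008) proved NP-completeness for polytrees with unbounded $k$ and partially specified tables. Our hardness results concern complete, explicitly listed tables, and reuse a chain gadget of theirs.

**Organization.** Section 2 fixes notation and Section 3 introduces capacities. Sections 4 and 5 present the two algorithms, Section 6 gives the hardness results, and Section 7 concludes. Appendix A contains the proofs.

## 2. Background and Preliminaries

### 2.1 CP-nets

All features are binary. A CP-net has a directed acyclic graph on the features. For each feature $X$, it has a table that orders the two values of $X$ under every assignment to the parents $Pa(X)$. A *worsening flip* changes one feature to its less preferred value. We write $o\succ o'$ if a nonempty sequence of worsening flips leads from $o$ to $o'$.

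The net is a *polytree* if its underlying undirected graph is a forest. Let $An(X)$ consist of $X$ and its ancestors. In a polytree, the sets $An(Y)$ for $Y\in Pa(X)$ are pairwise disjoint. We take $k\ge1$.

Fix outcomes $o\ne o'$, and rename values so that $o$ is all zero. Let $d_X\in\{0,1\}$ be the value of $X$ in $o'$, so that $h=\sum_X d_X$. We encode the table of $X$ by the Boolean function $f_X$ that maps a parent assignment to the *less* preferred value. Thus a worsening flip sets $X$ to the current value of $f_X$.

### 2.2 PCP-nets

In a PCP-net $\mathcal Q$, the rows $f_X(u)$ are independent random bits with explicitly listed rational probabilities. We write $p_X(f)=\Pr[f_X=f]$, and $\mathbb P_{\mathcal Q}(o\succ o')$ for the probability that the resulting CP-net satisfies $o\succ o'$. In this notation, the lower bound of Cornelio et al. (2021) is

$$\mathbb P^L_{\mathcal Q}(o\succ o')=\prod_{X:\,d_X=1}\Big(1-\prod_{u\le d_{Pa(X)}}\Pr[f_X(u)=0]\Big),$$

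where vectors are compared coordinatewise.

**Example 1.** *Take the chain $X_1\to X_2\to X_3$ with $o'=101$. Let $f_{X_1}=1$, $f_{X_2}(1)=0$ and $f_{X_3}(y)=y$, and let $f_{X_2}(0)=1$ with probability $\theta$. If $f_{X_2}(0)=1$, then $000,010,011,111,101$ is a worsening sequence. Otherwise neither $X_2$ nor $X_3$ can ever flip. The probability of dominance is therefore $\theta$, whereas $\mathbb P^L_{\mathcal Q}=0$ for every $\theta$.*

### 2.3 Tools from Complexity Theory

We use three known facts.

1. Deciding whether a graph has a $q$-clique is W[1]-complete in the parameter $q$ (Downey & Fellows, 1995). Counting $q$-cliques is #W[1]-complete (Flum & Grohe, 2004).
2. Suppose the edges of an undirected graph are present independently with given rational probabilities. Computing the probability that two given vertices are connected is #P-hard (Valiant, 1979).
3. There is a constant $D$ such that, for every $m\ge 1$, one can construct in time $m^{O(1)}$ a $D$-regular undirected multigraph on $m$ vertices, loops allowed, whose random-walk matrix has all nontrivial eigenvalues in $[-1/4,1/4]$. This is a fixed power of an explicit expander family (Arora & Barak, 2009, Chapter 21).

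## 3. Capacities

The changes of the parents of a feature trace a walk in a cube. The feature can follow every change of its table along this walk.

**Definition 1.** Let $f:\{0,1\}^j\to\{0,1\}$. A *walk* $w=(w_0,w_1,\dots)$ starts at $w_0=0$ and changes one coordinate, the *direction* of the step, at a time. Its *count vector* records the number of steps in each direction. A step is *sensitive* if it changes the value of $f$. Put

$$\mathrm{alt}_f(w)=f(0)+\#\{\text{sensitive steps of }w\}.$$

This is the number of changes in the sequence $0,f(w_0),f(w_1),\dots$. For $m\in\mathbb N^j$, let $A_f(m)$ be the maximum of $\mathrm{alt}_f(w)$ over walks with count vector $m$.

Extending a walk cannot decrease $\mathrm{alt}_f$, so $A_f$ is nondecreasing. We have $A_f(0)=f(0)$. For $m\neq0$, considering the last step gives

$$A_f(m)=\max_{i:\,m_i>0}\Big(A_f(m-e_i)+\big[f(m\bmod 2)\ne f((m-e_i)\bmod 2)\big]\Big),\tag{1}$$

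where $e_i$ is a unit vector and $[\cdot]$ denotes an indicator.

**Definition 2** (Capacity). Let $F_{X,f}(m)$ be the largest integer that is at most $A_f(m)$ and congruent to $d_X$ modulo 2. In a polytree CP-net, define *capacities* in topological order. If $X$ has parents $Y_1,\dots,Y_j$, then

$$M_X=F_{X,f_X}(M_{Y_1},\dots,M_{Y_j}),$$

except that $M_X=-1$ if some parent has capacity $-1$. We say that $X$ *fails* if $M_X=-1$.

**Lemma 1.** *A binary polytree CP-net satisfies $o\succ o'$ if and only if no feature fails.*

The bound $\mathbb P^L_{\mathcal Q}$ is the probability that $A_{f_X}(d_{Pa(X)})\ge d_X$ for all $X$. It thus accounts for at most one flip per feature. Accounting for all flips is affordable because capacities are small. Put

$$h_X=\sum_{Z\in An(X)}d_Z,\qquad V_X=\{t: 0\le t\le 2h_X,\ t\equiv d_X \bmod 2\}.$$

**Lemma 2.** *If $m_i\in V_{Y_i}$ for every parent $Y_i$ of $X$, then $F_{X,f}(m)\in V_X\cup\{-1\}$ for every table $f$.*

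## 4. Exact Dominance

In a PCP-net, the capacities form a Bayesian network on the same polytree. We can therefore pass messages in the manner of Pearl (1988).

Root each component of the underlying forest arbitrarily, and let $T_X$ be the subtree at $X$. The neighbours of $X$ in $T_X$ are its *lower* neighbours. The remaining neighbour, if there is one, is its *upper* neighbour. The words parent and child still refer to the arcs of the net.

**Definition 3.** A feature $X$ is a *consumer* if its upper neighbour is one of its parents, which we then number $Y_1$. Otherwise $X$ is a *supplier*.

- For a supplier and $t\in V_X$, let $\pi_X(t)$ be the probability that no feature of $T_X$ fails and $M_X=t$.
- For a consumer and $t\in V_{Y_1}$, let $\lambda_X(t)$ be the probability that no feature of $T_X$ fails when $t$ is used in place of $M_{Y_1}$.

Lower parents are suppliers and lower children are consumers. For $t\in V_X$, let $g_X(t)$ be the product of $\lambda_Z(t)$ over the lower children $Z$ of $X$. Put $g_X(-1)=0$.

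**Lemma 3.** *With $m$ ranging over $\prod_iV_{Y_i}$,*

$$\pi_X(t)=g_X(t)\sum_f p_X(f)\sum_{m:\,F_{X,f}(m)=t}\ \prod_i\pi_{Y_i}(m_i),\tag{2}$$

$$\lambda_X(t)=\sum_f p_X(f)\sum_{m:\,m_1=t}g_X(F_{X,f}(m))\prod_{i\ge2}\pi_{Y_i}(m_i).\tag{3}$$

*Moreover, $\mathbb P_{\mathcal Q}(o\succ o')$ is the product of $\sum_t\pi_X(t)$ over the chosen roots $X$.*

These recurrences yield our main result.

**Theorem 1.** *For a binary polytree PCP-net, $\mathbb P_{\mathcal Q}(o\succ o')$ can be computed exactly with*

$$O\big(k\,2^{2^k}(nh+h^k)\big)$$

*arithmetic operations on rationals of $O(N)$ bits. In particular, it is computable in polynomial time for every fixed $k$.*

Running the algorithm in both directions also solves the decisional dominance problem of Cornelio et al. (2021, Definition 18) exactly on these nets.

## 5. A Lower Bound with a Guarantee

The term $h^k$ comes from enumerating the capacities of all parents together. To avoid this, we first describe $A_f$ by linear functions, using a loop-removal argument in the style of Parikh (1966).

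Let $K=(k+1)2^k$. The *type* of $m$ is the vector $\hat m$, where $\hat m_i$ is the largest integer at most $\min(m_i,K)$ with the parity of $m_i$.

**Lemma 4.** *Given $f:\{0,1\}^j\to\{0,1\}$ with $j\le k$, one can compute in time $2^{O(k^2)}$ numbers $\kappa_f(\hat m,S)\in\mathbb Z\cup\{-\infty\}$ such that, for all $m\in\mathbb N^j$,*

$$A_f(m)=\max_{S\subseteq\{1,\dots,j\}}\Big(\kappa_f(\hat m,S)+\sum_{i\in S}m_i\Big).$$

Together with Lemma 1, this extends the linear-time test of Bigot et al. (2013) from trees to polytrees with bounded $k$.

**Corollary 1.** *Dominance in a binary polytree CP-net can be decided with $2^{O(k^2)}n$ arithmetic operations.*

It remains to measure a union of halfspaces. We derandomize the coverage method of Karp, Luby, and Madras (1989) for this purpose. The proof combines expander walks of varying lengths, as used by Linial et al. (1997), with the truncated telescoping sums of Smolyak (1963). The use of signed weights in derandomization is due to Braverman, Cohen, and Garg (2020).

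**Lemma 5.** *Let $\mu$ be the product of $r$ nonnegative rational weight functions on $\{0,\dots,H\}$. Let $E$ be a union of $\ell$ given sets of the form $\{z:\sum_{i\in S}z_i\ge c\}$. For $0<\eta<1$, a number in $[(1-\eta)\mu(E),\mu(E)]$ can be computed deterministically in time polynomial in $2^r$, $\ell!$, $H$, $1/\eta$ and the input length.*

Relative errors in the point probabilities $\pi_X(t)$ cannot be controlled this way. The proof of the next theorem shows that it is enough to control their tail sums.

**Theorem 2.** *For a binary polytree PCP-net and $0<\varepsilon\le1/2$, a deterministic algorithm computes in time $2^{O(k2^k)}(N/\varepsilon)^{O(1)}$ a number $P_\varepsilon$ with*

$$(1-\varepsilon)\,\mathbb P_{\mathcal Q}(o\succ o')\le P_\varepsilon\le\mathbb P_{\mathcal Q}(o\succ o').$$

*The implied constants are absolute.*

## 6. The Cost of Many Parents

Our reductions use one feature with many parents and attach chains to it.

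**Lemma 6.** *Let $f$ be a random table on $k$ parents with independent rows, and let $t\ge1$. Let $m_1,\dots,m_k$ be independent of each other and of $f$. Suppose each $m_i$ is either a constant in $\{0,\dots,B\}$ or uniform on a given set of even numbers in $\{0,\dots,B\}$. In time polynomial in $B$, $t$ and the size of the table, one can build a binary polytree PCP-net of in-degree $k$ and two outcomes with*

$$\mathbb P_{\mathcal Q}(o\succ o')=\Pr[A_f(m)\ge t].$$

Random capacities separate exact computation from the approximation of Theorem 2.

**Theorem 3.** *Computing $\mathbb P_{\mathcal Q}(o\succ o')$ for binary polytrees is #W[1]-hard in the parameter $k$, under parameterized Turing reductions.*

When $k$ may grow, a single table can hold an entire graph.

**Lemma 7.** *Let $G=(V,E)$ be a bipartite graph without isolated vertices, and let $s\ne t$ be vertices. Each edge $e$ has one of $r$ colours and is present independently with rational probability $p_e$. Let $b_1,\dots,b_r\in\{0,\dots,|E|\}$. Call an $s$–$t$ path feasible if its edges are present and at most $b_i$ of them have colour $i$, for each $i$.*

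*In time $2^{O(r)}$ times a polynomial, one can build a binary polytree PCP-net with $k=r+O(\log|E|)$ and two outcomes such that $\mathbb P_{\mathcal Q}(o\succ o')$ is the probability that a feasible path exists. If all $p_e=1$, the net is a CP-net.*

**Theorem 4.** *For binary polytrees with complete explicit tables and unbounded $k$:*

- *(i) computing $\mathbb P_{\mathcal Q}(o\succ o')$ is #P-hard;*
- *(ii) unless FPT = W[1], dominance cannot be decided in time $N^{O(1)}$, even for CP-nets.*

Under the same assumption, part (ii) excludes polynomial-time approximation with any multiplicative guarantee, or with additive error below $1/2$. The instances in part (i) have $k$ logarithmic in the size of the graph. Hence replacing $2^{2^k}$ by $2^{k^{O(1)}}$ in Theorem 1 would give quasi-polynomial algorithms for all of #P.

## 7. Conclusions and Future Work

On binary polytrees with boundedly many parents, the probability of dominance can be computed exactly in polynomial time. As a function of the number of parents, approximation is fixed-parameter tractable, while exact computation is #W[1]-hard.

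Two questions remain. The polynomial in Theorem 2 has large degree, and we do not know whether its doubly exponential factor is needed. It would also be useful to extend Theorem 1 to graphs with a few undirected cycles, where Lemma 1 no longer applies.

## Appendix A. Proofs

**Proof of Lemma 1.** Suppose a worsening sequence from $o$ to $o'$ flips each $X$ exactly $n_X$ times. Then $n_X\equiv d_X \bmod 2$. We show $M_X\ge n_X$ in topological order.

The parents of $X$ trace a walk $w$ with count vector $n_{Pa(X)}\le M_{Pa(X)}$. The flips of $X$ set it to $1,0,1,\dots$, each at a moment when $f_X$ has that value. Hence

$$n_X\le\mathrm{alt}_{f_X}(w)\le A_{f_X}(M_{Pa(X)}).$$

By parity, $n_X\le M_X$. So no feature fails.

Conversely, suppose no feature fails. Create events $X^1,\dots,X^{M_X}$ for each $X$, representing its flips. For each $X$, take a walk $w$ attaining $A_{f_X}(M_{Pa(X)})$, and label its $l$-th step in direction $i$ by $Y_i^l$. For $l\le M_X$, insert $X^l$ immediately after the $l$-th change in $0,f_X(w_0),f_X(w_1),\dots$. If $f_X(w_0)=1$, this puts $X^1$, when it exists, before all steps. We obtain a linear order on the events of the *family* $\{X\}\cup Pa(X)$ in which every flip of $X$ is worsening.

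Consider the bipartite incidence graph of features and families. Contracting the edge between each feature and its own family gives the underlying forest of the net. So the incidence graph is a forest too. Root it and list the families by increasing depth. Each family then shares at most one feature with the union of the earlier families.

Every local order lists the events of a feature by index, and two linear orders that agree on their common elements have a common extension. We can therefore merge the local orders one at a time. In the resulting order every flip is worsening, and $X$ ends at $M_X\bmod2=d_X$. □

**Proof of Lemma 2.** The sets $An(Y_i)$ are disjoint, so $A_f(m)\le1+\sum_i m_i\le1+2(h_X-d_X)$. If $d_X=1$, this is less than $2h_X$. If $d_X=0$, rounding down to an even number gives at most $2h_X$. Finally, $A_f(m)\ge0$ gives $F_{X,f}(m)\ge-1$. □

**Proof of Lemma 3.** If $X$ is a supplier, no arc enters $T_X$. If $X$ is a consumer, only $Y_1\to X$ enters. So the events of Definition 3 depend only on tables in $T_X$.

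Partition such an event according to the table $f$ of $X$ and the capacities of its lower parents. Each part is the intersection of the following events:

- the event $f_X=f$;
- the event defining $\pi_{Y_i}(m_i)$, for each lower parent $Y_i$;
- the event defining $\lambda_Z(F_{X,f}(m))$, for each lower child $Z$.

Here $F_{X,f}(m)$ must equal $t$ for a supplier and be nonnegative for a consumer. The listed events involve disjoint sets of tables, so their probabilities multiply. This gives (2) and (3). The last claim follows from Lemma 1 and the independence of components. □

**Proof of Theorem 1.** Process the rooted forest from the leaves upwards. Let $R_X=\prod_i\{0,\dots,2h_{Y_i}\}$.

The numbers $p_X(f)$ can all be found with $O(2^{2^k})$ multiplications, by extending partial tables one row at a time. For each $f$, recurrence (1) gives $A_f$ on $R_X$ in $O(k|R_X|)$ operations. One further pass over $R_X$ adds the contribution of $f$ to (2) or (3), for all $t$ at once. Forming all the functions $g_X$ costs $O(nh)$.

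It remains to bound

$$\sum_X|R_X|=\sum_X\ \sum_{S\subseteq Pa(X)}2^{|S|}\prod_{Y\in S}h_Y.$$

Terms with $|S|\le1$ contribute at most $n+2nh$, since there are fewer than $n$ arcs.

For $|S|=j\ge2$, the product counts the ways to select, in each $An(Y)$ with $Y\in S$, one feature on which $o$ and $o'$ differ. The selected $j$-set determines $X$, because $X$ is the only node where two arcs meet head to head on the unique path between any two selected features. It then determines $S$ and the selection as well. Hence these terms contribute at most

$$\sum_{j=2}^k2^j\binom hj\le e^2h^k.$$

Every intermediate probability is the probability of an event determined by the rows. Its denominator divides the product of the input denominators, so it has $O(N)$ bits. □

**Proof of Lemma 4.** Let $a(w)$ be the count vector of $w$, and let $S(w)$ be the set of directions of its sensitive steps. Define $\kappa_f(\hat m,S)$ as the maximum of

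$$\mathrm{alt}_f(w)-\sum_{i\in S}a_i(w)$$

over walks with $S(w)=S$, $a(w)\le\hat m$ and $a(w)\equiv\hat m\bmod 2$. The endpoint of $w$ is $a(w)\bmod 2$. So dynamic programming as in (1), over the at most $(K+1)^k2^k$ pairs $(a,S)$, computes all these values in time $2^{O(k^2)}$.

Take such a walk $w$. For each $i\in S$, insert $(m_i-a_i(w))/2$ round trips along a sensitive step in direction $i$. The new walk has count vector at most $m$ and gains $\sum_{i\in S}(m_i-a_i(w))$ sensitive steps. By monotonicity of $A_f$, this proves the inequality $\ge$.

For the converse, let $w^*$ attain $A_f(m)$ and put $S=S(w^*)$. Mark one sensitive step in each direction of $S$. The marks cut $w^*$ into at most $k+1$ pieces. Delete closed subwalks from each piece until it is a simple path.

The resulting walk $w$ has length at most $(k+1)(2^k-1)+k<K$ and satisfies $S(w)=S$. Closed subwalks have even count vectors, so $a(w)\equiv m\bmod 2$, and hence $a(w)\le\hat m$. All deleted sensitive steps have directions in $S$. Therefore

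$$A_f(m)\le\mathrm{alt}_f(w)+\sum_{i\in S}(m_i-a_i(w)).\qquad\square$$

**Proof of Lemma 5.** Write $E=E_1\cup\dots\cup E_\ell$. Each $\mu(E_j)$ can be computed exactly by dynamic programming over partial sums. Discard the sets of weight zero. Let $\nu_j$ be $\mu$ conditioned on $E_j$, and let $\Phi_j(z)=\prod_{l<j}[z\notin E_l]$. Then

$$\mu(E)=\sum_j\mu(E_j)\,\mathbb E_{\nu_j}\Phi_j,\qquad\sum_j\mu(E_j)\le\ell\,\mu(E).$$

Put $\delta=\eta/(4\ell)$. It suffices to find each expectation within additive error $2\delta$. This gives $\mu(E)$ within relative error $\eta/2$, and division by $1+\eta/2$ gives the required number.

Fix $j$, and write $\nu=\nu_j$, $\Phi=\Phi_j$ and $E_j=\{z:\sum_{i\in S}z_i\ge c\}$.

*Step 1: replacing $\nu$ by a chain on a short list.* Let $\sigma_i(z)=\sum_{l\in S,\,l\le i}z_l$. Under $\nu$, the law of $z_i$ given the earlier coordinates depends only on $\sigma_{i-1}$. Dynamic programming gives the numbers

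$$\phi_i(s,x)=\nu(\sigma_{i-1}=s,\ z_i=x).$$

They form a unit flow in a layered multigraph with nodes $(i,s)$ and at most $C=r(rH+1)(H+1)$ arcs. Paths through all the layers correspond to points $z$.

Decompose this flow into at most $C$ weighted paths. Let $L=\lceil rC/\delta\rceil$. Round the path weights to multiples of $1/L$, keeping their sum equal to 1 and changing each by at most $1/L$. This gives a list $z^1,\dots,z^L$ of points, with repetitions. Its empirical marginals $\phi_i'$ satisfy $\|\phi_i-\phi'_i\|_1\le C/L$.

Choose $\omega_1$ uniformly in $\{1,\dots,L\}$. Given $\omega_i$, choose $\omega_{i+1}$ uniformly among the indices $\omega$ with $\sigma_i(z^\omega)=\sigma_i(z^{\omega_i})$. Let $\nu'$ be the law of $z=(z_1^{\omega_1},\dots,z_r^{\omega_r})$. By induction, $\sigma_i(z)=\sigma_i(z^{\omega_i})$. So $\nu'$ has transition probabilities $\phi'_i(x\mid s)$.

Couple $\nu$ and $\nu'$ optimally one coordinate at a time. Summing over the states $s$ that are possible in both, the probability that they first differ at coordinate $i$ is at most

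$$\tfrac12\sum_{s,x}\phi_i(s)\,\big|\phi_i(x\mid s)-\phi'_i(x\mid s)\big|\le\tfrac12\|\phi_i-\phi'_i\|_1+\tfrac12\sum_s|\phi_i(s)-\phi'_i(s)|\le \frac CL.$$

Hence $|\mathbb E_\nu\Phi-\mathbb E_{\nu'}\Phi|\le\delta$.

*Step 2: a norm bound.* Let $R=rH+1$, so that every sum of coordinates lies in $\{0,\dots,R-1\}$. Consider the indicator of an interval of $\mathbb Z_R$. Its Fourier coefficient at $0$ has modulus at most 1. Summing a geometric series bounds the coefficient at $\xi\neq0$ by $1/(2\min(\xi,R-\xi))$. So the moduli sum to at most $2+\ln R$.

Each factor of $\Phi$ is such an indicator, applied to a sum of coordinates. Multiplying out, $\Phi$ is a linear combination of functions $\prod_i\chi_i(z_i)$ with $|\chi_i|=1$. The moduli of its coefficients sum to at most

$$(2+\ln R)^\ell\le\ell!\,e^{2+\ln R}\le 8\,\ell!\,R=:B.$$

For $L\times L$ matrices $P_1,\dots,P_{r-1}$, define the multilinear form

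$$\mathcal I(P_1,\dots,P_{r-1})=\frac1L\sum_{\omega_1,\dots,\omega_r}\Phi(z_1^{\omega_1},\dots,z_r^{\omega_r})\prod_{i<r}P_i(\omega_i,\omega_{i+1}).$$

With $\prod_i\chi_i$ in place of $\Phi$, this expression is $\frac1L\mathbf 1^{\top}U_1P_1U_2\cdots P_{r-1}U_r\mathbf 1$ for diagonal unitary matrices $U_i$. Therefore, in the spectral norm,

$$|\mathcal I(P_1,\dots,P_{r-1})|\le B\prod_i\|P_i\|.\tag{4}$$

*Step 3: truncation.* Let $J_i$ be the transition matrix from $\omega_i$ to $\omega_{i+1}$. It averages over the blocks of a partition of $\{1,\dots,L\}$, and $\mathbb E_{\nu'}\Phi=\mathcal I(J_1,\dots,J_{r-1})$.

Put an expander from Section 2.3 on each block, and let $W_i$ be the resulting random-walk matrix. Then $\|W_i^t-J_i\|\le4^{-t}$ for all $t\ge0$. Let $\Delta_{i,0}$ be the identity, and let $\Delta_{i,t}=W_i^t-W_i^{t-1}$ for $t\ge1$. Then $J_i=\sum_{t\ge0}\Delta_{i,t}$ and $\|\Delta_{i,t}\|\le5\cdot4^{-t}$. By multilinearity,

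$$\mathbb E_{\nu'}\Phi=\sum_{t_1,\dots,t_{r-1}\ge0}\mathcal I(\Delta_{1,t_1},\dots,\Delta_{r-1,t_{r-1}}).$$

Keep the terms with $\sum_it_i\le\tau$, where $\tau=\lceil\log_2(10^rB/\delta)\rceil$. By (4), the other terms contribute at most

$$B\,2^{-\tau}\Big(\sum_{t\ge0}5\cdot2^{-t}\Big)^{r-1}\le\delta$$

in absolute value.

At most $2^{\tau+r}$ terms are kept. Each is a signed sum of at most $2^r$ values $\mathcal I(W_1^{u_1},\dots,W_{r-1}^{u_{r-1}})$ with $\sum_iu_i\le\tau$. Such a value is an average of $\Phi$ over at most $LD^\tau$ expander walks, and we compute it exactly by enumeration. The Fourier expansion is never computed. In total we evaluate $\Phi$ at most $4^rL(2D)^\tau$ times, which is polynomial in $2^r$, $\ell!$, $H$ and $1/\eta$. □

**Proof of Theorem 2.** The *summary* of a supplier is the nonincreasing function $\bar\pi_X(t)=\sum_{t'\ge t}\pi_X(t')$. The summary of a consumer is $\lambda_X$. This is nondecreasing, because raising a capacity cannot lower any other.

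Hence $g_X$ is nondecreasing, and $g_X(t)=\sum_{u\in V_X,\,u\le t}\rho(u)$ for some $\rho\ge0$. For $u\in V_X$, parity shows that $F_{X,f}(m)\ge u$ if and only if $A_f(m)\ge u$. So (2) and (3) become

$$\bar\pi_X(t)=\sum_fp_X(f)\sum_{m,u}\rho(u)\,[A_f(m)\ge\max(u,t)]\prod_i\pi_{Y_i}(m_i),\tag{5}$$

$$\lambda_X(t)=\sum_fp_X(f)\sum_{m:\,m_1=t}\ \sum_u\rho(u)\,[A_f(m)\ge u]\prod_{i\ge2}\pi_{Y_i}(m_i).\tag{6}$$

*Stability.* The right-hand sides make sense for arbitrary nonnegative summaries of the lower neighbours, provided each is monotone in the correct direction. The weights $\pi_{Y_i}$ and $\rho$, recovered by taking differences, are then nonnegative.

With the other summaries fixed, each right-hand side is a nonnegative linear combination of the values of any one summary. For a lower parent, the indicator is nondecreasing in $m_i$, so summing over $m_i$ gives a value of $\bar\pi_{Y_i}$ or zero. For a lower child, summing over $u$ gives a value of $\prod_Z\lambda_Z$ or zero.

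Suppose each lower summary $Z$ is replaced by one that lies pointwise between $\alpha_Z$ times the truth and the truth. Making the replacements one at a time shows that the result lies between $\prod_Z\alpha_Z$ times the truth and the truth.

*One node.* Let $\eta=\varepsilon/(2n)$. Given approximate lower summaries, split (5) according to $f$ and the type $\hat m$. Fixing the type restricts each $m_i$ separately, so the weights remain a product.

Put $z=2h-\max(u,t)$, with the weights induced by $\rho$. By Lemma 4, the indicator describes the union of the sets

$$\Big\{(m,z):\ z+\sum_{i\in S}m_i\ge2h-\kappa_f(\hat m,S)\Big\}$$

over those $S$ with $\kappa_f(\hat m,S)>-\infty$. Apply Lemma 5 with $r\le k+1$, $\ell\le2^k$ and $H=2h$. For (6) do the same, with $z=2h-u$ and a unit weight at $m_1=t$.

Add up the results with the weights $p_X(f)$, and round down to $\lceil\log_2(1/\eta)\rceil+1$ significant bits. We now have an underestimate of the right-hand side within a factor $(1-\eta)^2$.

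To restore monotonicity, replace the estimate at $t$ by the maximum estimate over $t'\ge t$ for a supplier, and over $t'\le t$ for a consumer. The true summary is monotone, so the new values are still underestimates of it.

*The whole forest.* By induction, the computed summary of $X$ lies between $(1-\eta)^{2|T_X|}$ times the truth and the truth. Output the product of the estimates of $\bar\pi_X(d_X)$ over the chosen roots. The guarantee follows from Lemma 3 and $(1-\eta)^{2n}\ge1-\varepsilon$.

A nonzero true value is at least $2^{-N}$, so the stored numbers have $O(N+\log(1/\varepsilon))$ bits. There are $nh\,2^{2^k+O(k^2)}$ calls to Lemma 5, and $(2^k)!\le2^{k2^k}$. This gives the stated running time. □

**Proof of Lemma 6.** Consider a feature with one parent. The table $1-y$ has $A(m)=m+1$, the table $y$ has $A(m)=m$, and the constant table 1 has $A(m)=1$.

*Constant capacity.* Take a chain $Z_0\to\dots\to Z_b$ with $d_{Z_j}=j\bmod2$. Give $Z_0$ the table 0, and all other nodes the table $1-y$. Then $M_{Z_j}=j$.

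*Uniform capacity.* Let $\Omega$ be a set of even numbers with maximum $b$, and start from the same chain. For each $x\in\Omega\setminus\{b\}$, change the row $y=1$ of $Z_{b-x}$ to 1 with probability $1/|\{x'\in\Omega:x'\ge x\}|$. Such a change resets that capacity to 0. So $M_{Z_b}$ is the least $x$ whose row was changed, or $b$ if none was. This is uniform on $\Omega$, and no node of the chain fails.

*The threshold.* Let $X$ have table $f$ and $d_X=t\bmod 2$. Its parents are the ends of $k$ disjoint chains with capacities $m_1,\dots,m_k$. Following Giménez and Jonsson (2008), attach a chain $X\to X_1\to\dots\to X_t$ with tables $y$ and $d_{X_j}=(t-j)\bmod2$. Capacities drop by one at each step of this chain until a failure occurs. So nothing fails exactly when $M_X\ge t$, that is, when $A_f(m)\ge t$. The outcomes differ on $X$ or $X_1$, and Lemma 1 applies. □

**Proof of Theorem 3.** Let $G$ have vertices $1,\dots,v$ and a nonempty edge set $E$, and let $q\ge3$. We use a standard Sidon encoding. Put $\sigma(a)=a+3va^2$ and $T=2\sigma(v)$. The sum $\sigma(a)+\sigma(b)$ determines $a+b$ and $a^2+b^2$, and hence the multiset $\{a,b\}$.

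Let $x_1,\dots,x_q$ be uniform on $\{\sigma(1),\dots,\sigma(v)\}$. For $i<j$, let $y_{ij}$ be uniform on $\{T-\sigma(a)-\sigma(b):ab\in E\}$. All these variables are independent. Put $L_{ij}=x_i+x_j+y_{ij}$. Then

$$\Pr[L_{ij}=T\text{ for all }i<j]=\frac{q!\cdot\#\{q\text{-cliques of }G\}}{v^q\,|E|^{\binom q2}}.$$

Expanding the product of the differences $[L_{ij}\le T]-[L_{ij}+1\le T]$ shows that the left-hand side equals

$$\sum_{\theta\in\{0,1\}^{\binom q2}}(-1)^{|\theta|}\Pr\Big[\max_{i<j}(L_{ij}+\theta_{ij})\le T\Big].\tag{7}$$

Fix $\theta$. We use $k=q^2$ parents:

- $q$ parents with capacities $2x_i$;
- for each pair $i<j$, a parent with capacity $2(y_{ij}+\theta_{ij})$;
- for each pair $i<j$, a *selector* with capacity 1.

If exactly one selector is 1, and it belongs to $ij$, let $f$ be the exclusive or of the parents for $x_i$, $x_j$ and $y_{ij}$. Otherwise let $f=0$. We claim that

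$$A_f(m)=2\max_{i<j}(L_{ij}+\theta_{ij}).$$

Along any walk with count vector $m$, the value of $f$ starts and ends at 0. So $\mathrm{alt}_f$ is twice the number of runs of ones. Each selector changes once, so there is a single time interval in which exactly one selector, say that of $ij$, is 1. Over the whole walk, the exclusive or for $ij$ has $L_{ij}+\theta_{ij}$ runs of ones. Restricting it to an interval creates no more. This proves $\le$. For equality, flip the best selector first, then make all non-selector steps, and then flip the remaining selectors.

By Lemma 6 with $t=2T+2$, each probability in (7) is one minus a probability of dominance. So we can count $q$-cliques with $2^{\binom q2}$ queries, each of size $2^{O(q^2)}v^{O(1)}$ and with parameter $q^2$. □

**Proof of Lemma 7.** Let $l=\lceil\log_2(|V|+|E|)\rceil$. Give each $a\in V\cup E$ its own $l$-bit string $\beta$. Let $c_a\subseteq\{1,\dots,8l\}$ have as characteristic vector four copies of $\beta\bar\beta$, where $\bar\beta$ is the complement of $\beta$. Then $|c_a|=4l$, and $|c_a\setminus c_{a'}|\ge4$ for $a\ne a'$.

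We work in the cube of triples $(\alpha,x,y)$, where $\alpha\subseteq\{1,2,3,4,\gamma_1,\dots,\gamma_r\}$ and $x,y\subseteq\{1,\dots,8l\}$. Its dimension is $k=r+4+16l$. Let $\alpha_v=\emptyset$ on one side of the bipartition and $\alpha_v=\{1,2,3,4\}$ on the other.

*Vertices.* Let $U_v$ consist of the points $(\alpha_v,x,y)$ with $|x|+|y|$ even such that, for some edge $e$ at $v$,

$$x\subseteq c_v,\qquad y\subseteq c_e,\qquad\text{and}\qquad x=c_v\ \text{ or }\ y=c_e.$$

It contains the *hub* $(\alpha_v,c_v,\emptyset)$ of $v$.

Distinct sets $U_v$ and $U_{v'}$ are at Hamming distance at least 4. If $v$ and $v'$ are on opposite sides, this follows from $\alpha$. If they are on the same side, take points $(\alpha_v,x,y)$ and $(\alpha_v,x',y')$ with witnessing edges $e$ and $e'$. Then $e\ne e'$. Either $x=c_v$ and $|x\setminus x'|\ge4$, or $y=c_e$ and $|y\setminus y'|\ge4$.

*Edges.* For an edge $e$ of colour $i$, its *bridge* is the sequence of four points $(\alpha,\emptyset,c_e)$ with

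$$\alpha=\emptyset,\quad\{1,\gamma_i\},\quad\{1,2,3,\gamma_i\},\quad\{1,2,3,4\}.$$

The two outer points lie in the sets $U_v$ of the two ends of $e$. Let $U$ consist of all the sets $U_v$, the third point of every bridge, and the second point of the bridge of every present edge.

All points of $U$ have even size. An inner bridge point differs from both possible sets $\alpha_v$ in at least two coordinates of $\alpha$, and from other bridges in at least eight coordinates of $y$. So the only other points of $U$ within distance 2 of it are its neighbours on its own bridge.

*The net.* Translate the cube so that the hub of $s$ is the origin, and let $f$ be the indicator of $U$. This table has one independent random row per edge. Put $m_{\gamma_i}=2b_i$. For every other direction $j$, put $m_j=2|E|$ if the hubs of $s$ and $t$ agree in coordinate $j$, and $m_j=2|E|+1$ otherwise.

Apply Lemma 6 with threshold $1+\sum_jm_j$. The threshold is met exactly when some walk with count vector $m$ has only sensitive steps. Since points of $U$ have even size, this means that the walk is in $U$ after every even number of steps. We show that such a walk exists if and only if a feasible path does.

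Given a feasible path, traverse each of its edges $e=uv$ as follows. From the hub of $u$, add the elements of $c_e$ to $y$ and then empty $x$. Cross the bridge in six steps. Then add the elements of $c_v$ to $x$ and empty $y$. Every second point is in $U$. The direction for the colour of $e$ is used twice, no other colour direction is used, and every remaining direction is used at most twice.

The whole walk thus has count vector at most $m$. It ends at the hub of $t$, so its count vector is congruent to $m$ modulo 2. Round trips from the hub of $s$, whose steps are all sensitive, use up the remainder.

Conversely, a walk with count vector $m$ ends at the hub of $t$. If all its steps are sensitive, its successive points in $U$ are at distance at most 2. So it can move from $U_u$ to a different $U_v$ only through both inner points of the bridge of an edge $uv$. That edge is present, and the crossing uses its colour direction at least twice. The crossings form an $s$–$t$ walk in $G$ within the budgets, and this walk contains a feasible path. □

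**Proof of Theorem 4.** (i) Take an instance of the connection problem of Section 2.3, which we may assume has no isolated vertices. Subdivide each edge, giving one half the original probability and the other half probability 1. The graph is now bipartite, and the connection probability is unchanged. Apply Lemma 7 with one colour, whose budget is the number of edges.

(ii) Let $G$ have vertices $1,\dots,v$ and at least one edge, and let $q\ge3$. For each ordered pair $i\ne j$ in $\{1,\dots,q\}$, create colours $(i,j,+)$ and $(i,j,-)$, each with budget $v$. Join $s$ to $t$ by a series of stages, each made of internally disjoint parallel paths.

- Stage $i$ has a path for each vertex $x$ of $G$. For each $j\ne i$, this path has $x$ edges of colour $(i,j,+)$ and $v-x$ edges of colour $(i,j,-)$.
- Stage $ij$, for $i<j$, has a path for each ordered pair $(a,b)$ of adjacent vertices. This path has $v-a$, $a$, $v-b$ and $b$ edges of colours $(i,j,+)$, $(i,j,-)$, $(j,i,+)$ and $(j,i,-)$, respectively.

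All paths in a stage have the same length, so the graph is bipartite. Let every edge be present.

An $s$–$t$ path selects vertices $x_1,\dots,x_q$ and, for each $i<j$, an adjacent pair $(a,b)$. The four budgets for $i<j$ hold exactly when $(a,b)=(x_i,x_j)$. So a feasible path exists if and only if $G$ has a $q$-clique.

Lemma 7 turns this into a dominance query on a CP-net in time $2^{O(q^2)}v^{O(1)}$. A polynomial-time dominance test would therefore put the clique problem in FPT, giving FPT = W[1]. □
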